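# A Chernoff–Savage Theorem under Cellwise Contamination: Six Predictors but Not Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GR-ALasso of Su, Tarr and Muller guards against cellwise outliers by replacing each column of the data with its normal scores. We ask whether this step can be worse than leaving the outliers alone. Suppose that a normal linear model, with predictor correlation matrix $R$, has independent additive outliers in its predictors. We show that regression on the scores explains at least as much as least squares, for all coefficients and outlier distributions, if and only if the entrywise square of $R$ has largest eigenvalue at most 6. This always holds for six predictors and can fail for seven. For symmetric outliers, six becomes eight. In high dimensions, the scores can explain almost none of a response that least squares explains almost completely. The proofs use a sharpened Chernoff–Savage inequality with optimal constants, which also gives exact efficiency criteria for variable selection.

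## 1. Introduction

Suppose that we observe $n$ independent copies of $(y,x)$, where
$$
y=z^\top\beta+\varepsilon,\qquad x=z+u. \tag{1}
$$
Here $z\in\mathbb R^p$ contains the clean predictors, $\beta$ the coefficients and $u$ the contamination. Typically $u_j=0$ with probability $1-e$, so outlying cells are scattered over the design matrix. Such cells can affect most rows even when $e$ is small [2]. They are also modelled additively in [3].

Su et al. [1] propose the GR-ALasso, which inserts Gaussian rank (GR) correlations into the adaptive Lasso [4]. These are the Pearson correlations of the normal scores $\Phi^{-1}\{\mathrm{Rank}/(n+1)\}$. Write $\hat R_{xx}$ for the predictor correlations and $\hat r$ for their correlations with the response. The estimator is
$$
\hat\beta=\operatorname*{argmin}_b\Big\{n\,b^\top\hat R_{xx}b-2n\,b^\top\hat r+\lambda\sum_{j=1}^p\frac{|b_j|}{|\tilde\beta_j|}\Big\},\qquad \tilde\beta=\hat R_{xx}^{-1}\hat r. \tag{2}
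$$
Including the scale estimates of [1] only rescales the coefficients and $\lambda$. With Pearson correlations, (2) is the ordinary adaptive Lasso (ALasso).

The GR correlation is well understood under a Gaussian copula. It is efficient [5, 6], and Zhao [7] shows that it stays close to the latent sample correlation in high dimensions. Contamination generally destroys this copula. For contaminated data, Boudt et al. [8] study its influence function and breakdown point, and worst-case bounds for other pairwise estimators are given in [9, 10]. These results do not compare the scores with the raw data at each outlier distribution.

For location problems, such a comparison is classical. Chernoff and Savage [11] show that the normal scores test is never less efficient than the $t$-test, and Gastwirth and Wolff [12] give an elementary proof. Univariate efficiency bounds do not generally carry over to componentwise multivariate ranks [13, 14]. They have been recovered for certain families using elliptical ranks [15] and optimal transport ranks [16]. Jurečková et al. [17] allow errors in the predictors, but rank the residuals. We know of no Chernoff–Savage theorem for ranking contaminated predictors.

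We determine exactly which designs admit such a theorem. Section 2 gives the criterion and its consequences for selection. Section 3 gives low and high-dimensional examples, and shows that some restriction on the type of contamination is necessary. Proofs are in the appendix.

## 2. Regression based on normal scores

We use the following assumptions.

- **C1:** $z\sim N(0,R)$, where $R$ is a positive definite correlation matrix.
- **C2:** $z,u_1,\dots,u_p,\varepsilon$ are independent and have finite variances.

The laws of the $u_j$ are otherwise arbitrary and may differ between columns. Limits in $n$ are taken with $p$ fixed.

### 2.1. The covariance matrix of the scores

First take one column $X=Z+U$, where $Z\sim N(0,1)$ is independent of $U$. Let $F$ be its distribution function and $\sigma^2$ its variance. Its population score is $T(X)$, where $T=\Phi^{-1}\circ F$. Using the orthonormal Hermite polynomials $h_m$, write
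$$
\mu(Z)=E\{T(X)\mid Z\}=\sum_{m\ge1}a_mh_m(Z),\qquad \alpha=a_1,\qquad \nu=\alpha^{-2}\sum_{m\ge2}a_m^2.
$$
The correlation with the clean value $Z$ is $\alpha>0$ for the score and $1/\sigma$ for the raw cell. The number $\nu$ measures the nonlinearity that scoring introduces.

Add a subscript $j$ for column $x_j$, and put $s_j=T_j(x_j)/\alpha_j$. Let $R^{\circ m}=(R_{jk}^m)$, with largest eigenvalue $\Lambda_m=\Lambda_m(R)$. The $s_j$ are independent given $z$. Mehler's formula, $E\,h_m(z_j)h_l(z_k)=1_{\{m=l\}}R_{jk}^m$, therefore gives $\operatorname{Cov}(s,z)=R$ and $\operatorname{Cov}(s)=R+\tilde D$, where
$$
\tilde D=\operatorname{Diag}(\alpha_j^{-2}-1-\nu_j)+\sum_{m\ge2}B_mR^{\circ m}B_m,\qquad B_m=\operatorname{Diag}(a_{j,m}/\alpha_j). \tag{3}
$$
The first matrix has diagonal entries $E\operatorname{Var}(s_j\mid z_j)\ge0$. For the raw data, $\operatorname{Cov}(x,z)=R$ and $\operatorname{Cov}(x)=R+D$, where $D=\operatorname{Diag}(\sigma_j^2-1)$.

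### 2.2. Effect of contamination on the regression loss

It follows that
$$
\operatorname{Var}(y-s^\top b)=\operatorname{Var}(\varepsilon)+(b-\beta)^\top R(b-\beta)+b^\top\tilde Db.
$$
The same identity holds with $(x,D)$ in place of $(s,\tilde D)$. Thus scoring never increases the loss exactly when $\tilde D\preceq D$, meaning that $D-\tilde D$ is positive semi-definite.

This comparison can be made free of the scaling of $s$. If $\varepsilon$ is normal, the score of $y$ is linear in $y$. Put $\rho=R\beta$. For a submodel $M\subseteq\{1,\dots,p\}$, the coefficients of determination from GR and Pearson correlations converge to
$$
\tau_{\rm GR}(M)=\frac{\rho_M^\top(R_{MM}+\tilde D_{MM})^{-1}\rho_M}{\operatorname{Var}(y)},\qquad
\tau_{\rm LS}(M)=\frac{\rho_M^\top(R_{MM}+D_{MM})^{-1}\rho_M}{\operatorname{Var}(y)}. \tag{4}
$$
We omit $M$ for the full model.

### 2.3. Theoretical properties

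The Chernoff–Savage inequality states that $\alpha^2\sigma^2\ge1$. We first show that its slack controls every nonlinear term in (3).

**Theorem 2.1.** *If $U$ has finite variance, then*
$$
\alpha^2\sigma^2\ \ge\ 1+\sum_{m\ge2}(2m+1)a_m^2. \tag{5}
$$
*None of the coefficients $2m+1$ can be increased.*

Hence each unit of nonlinearity $\nu_j$ lowers the error variance of column $j$ by at least five units. However, the nonlinear terms are correlated across columns, which costs up to $\Lambda_2-1$ units. The balance between these effects gives the main result.

**Theorem 2.2.** *Under C1–C2, the following statements hold.*

1. *For $j\ne k$, the correlation of $T_j(x_j)$ and $T_k(x_k)$ lies between the raw correlation $R_{jk}/(\sigma_j\sigma_k)$ and the clean correlation $R_{jk}$.*
2. *We have $\tilde D\preceq\max(1,\Lambda_2/6)\,D$.*
3. *Suppose that $\Lambda_2>6$ and $0<e<1/3$. Let each $u_j$ equal $\gamma$ with probability $e$, and zero otherwise. Then $\tilde D\preceq D$ fails for all sufficiently small $\gamma>0$.*
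4. *For symmetric $u_j$, statements 2 and 3 hold with $\Lambda_3$ and $8$ in place of $\Lambda_2$ and $6$. In statement 3, $u_j$ now takes each of the values $\pm\gamma$ with probability $e/2$.*

**Corollary 2.3.** *If in addition $\varepsilon$ is normal, then*
$$
\tau_{\rm GR}(M)\ge\min\{1,\,6/\Lambda_2(R_{MM})\}\,\tau_{\rm LS}(M).
$$
*Moreover, $\tau_{\rm GR}\ge\tau_{\rm LS}$ for all $\beta$ and all outlier laws if and only if $\Lambda_2(R)\le6$.*

Since $\Lambda_2(R_{MM})\le|M|$, scoring never worsens the fit of a submodel with at most six predictors, however large $p$ is. Above the threshold the regression can become worse, although by statement 1 no individual correlation does.

### 2.4. Consequences for variable selection

We first take signals that are just strong enough to be detected, and allow outliers in every column, including the response.

**Theorem 2.4.** *Assume C1–C2, with $\beta=\theta/\sqrt n$ and $\varepsilon=z_0+u_0$, where $z_0\sim N(0,1)$ is independent of $u_0$. Let $\alpha_0,\sigma_0$ refer to $\varepsilon$, and let $\hat r^{\rm P}$ be the Pearson version of $\hat r$.*

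1. *We have*
$$
\sqrt n\Big(\frac{\hat r_j}{\alpha_0\alpha_j}\Big)_j\xrightarrow{d}N\big(R\theta,\ \alpha_0^{-2}(R+\tilde D)\big),\qquad
\sqrt n\big(\sigma_0\sigma_j\hat r_j^{\rm P}\big)_j\xrightarrow{d}N\big(R\theta,\ \sigma_0^2(R+D)\big).
$$
2. *The first covariance matrix is at most the second for all outlier laws if and only if $\Lambda_2\le6$.*
3. *If $R=I$ and $\lambda>0$ is fixed, GR-ALasso and ALasso have the same limiting false positive rate. Each active predictor has at least as large a limiting selection probability under GR-ALasso.*

When $\Lambda_2\le6$, the Pearson limit is thus the GR limit plus independent noise whose law does not depend on $\theta$. Every selection rule based on the former is matched by a randomised rule based on the latter.

Next take fixed signals, with outliers only in the response. Let $u=0$ and choose the unit of $y$ so that $\beta^\top R\beta=1$. Then $y$ is a column of the form in Section 2.1, with $U=\varepsilon$. Let $\alpha$ and $a_m$ refer to this column.

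The estimator $\tilde\beta$ now converges to $\alpha\beta$, which has the correct support. This proportionality is due to Brillinger [18] and is used for ranked responses in [19]. False selections are driven by the fluctuations of the inactive coefficients. For $\beta_k=0$, put $\Omega=R^{-1}$ and
$$
K_m=\frac{1}{(m+1)\Omega_{kk}}\sum_{j,l}\Omega_{kj}\Omega_{kl}\,\rho_j^m\rho_l^m R_{jl}^{m+1}-2\rho_k^{2m}.
$$

**Theorem 2.5.** *In this setting, under C1–C2, the following statements hold.*

1. *We have $\sqrt n\,\tilde\beta_k/\alpha\xrightarrow{d}N(0,V_k)$, where*
$$
V_k=\alpha^{-2}\Omega_{kk}\Big(1-\alpha^2+\sum_{m\ge2}K_ma_m^2\Big).
$$
2. *The variance $V_k$ is at most the least squares variance $\Omega_{kk}\operatorname{Var}(\varepsilon)$ for every error law if and only if $K_m\le2m+1$ for all $m\ge2$.*
3. *This criterion holds whenever $R$ has condition number at most 15.*

## 3. Examples

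### 3.1. Low-dimensional settings

If all correlations equal $q$, then $\Lambda_2=1+(p-1)q^2$. For seven predictors the guarantee fails exactly when $q^2>5/6$. For $q=0.5$ it holds exactly when $p\le21$.

The loss in our counterexample is small, of order $\gamma^6$, whereas the gain from scoring can be unbounded. If $P(U=0)=1-e$, then $T'(t)\ge(1-e)\exp(-t^2/2)$, so $\alpha=E\,T'(X)\ge(1-e)^2/\sqrt2$. Thus $\tilde D$ stays bounded as the outliers grow, while $D$ does not.

The criterion of Theorem 2.5 can fail with three predictors. Take
$$
R_\eta=\begin{pmatrix}1&0&r\\0&1&r\\r&r&1\end{pmatrix},\qquad r=\sqrt{(1-\eta)/2}, \tag{6}
$$
with $\beta=(1,0,0)^\top$ and $k=3$. Then $K_m=(r^2+\eta r^{2m})/\{(m+1)\eta\}-2r^{2m}$. As $\eta\downarrow0$, the efficiency relative to least squares tends to zero for every error law with $\nu>0$.

### 3.2. High-dimensional settings

For $R_{jk}=q^{|j-k|}$, row sums give $\Lambda_2\le(1+q^2)/(1-q^2)$. The guarantee therefore holds in every dimension if $q^2\le5/7$. The design in [1] has $q=0.5$ and condition number below 9, so it meets both of our criteria.

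For arbitrary designs, Corollary 2.3 gives $\tau_{\rm GR}\ge\min(1,6/p)\,\tau_{\rm LS}$. This order cannot be improved, and the failure is not confined to small outliers.

**Theorem 3.1.** *Fix any common law for the $u_j$ with finite positive variance and $P(u_j=0)>1/2$. There are models satisfying C1–C2, with normal errors and $p\to\infty$, for which*
$$
\tau_{\rm LS}\to1\qquad\text{and}\qquad\tau_{\rm GR}\to0.
$$
*There are also such models with $\tau_{\rm GR}/\tau_{\rm LS}=O(1/p)$.*

### 3.3. Outliers that overwrite a cell

If outliers overwrite cells, no guarantee over all outlier laws exists, even for one predictor. Let $Z$ be overwritten, with probability $e\in(0,1)$, by an independent $N(0,t^2)$ variable. Then $\operatorname{Cor}(X,Z)^2\to1-e$ as $t\to0$. By the Cauchy–Schwarz inequality,
$$
\operatorname{Cor}\{T(X),Z\}^2\le(1-e)\big(1-E[T(X)^2;\ \text{overwritten}]\big).
$$
Since $T(X)$ is standard normal, the last expectation has a positive lower bound depending only on $e$. The scores are therefore worse for small $t$.

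The simulations in [1] overwrite cells. Their predictors have the marginal laws of (1) with $u_j\in\{0,\pm\gamma\}$, but a different joint law, which our theorems do not cover.

## A1. Proof of Theorem 2.1

We follow the two steps of Gastwirth and Wolff [12] and bound the slack in each. For this we need $T'\le1$, a known property of Gaussian convolutions [20]. To see it, note that $I=\phi\circ\Phi^{-1}$ is concave, so
$$
F'(t)=E\,I\{\Phi(t-U)\}\le I\{F(t)\}=\phi\{T(t)\}.
$$
Thus $0<T'\le1$.

Put $G=T(X)$, $g=T'(X)$ and $c=\operatorname{Cov}(X,G)$. Then $\mu'(Z)=E(g\mid Z)$. Gaussian integration by parts, applied to the increasing functions $\mu$ and $T^{-1}$, gives
$$
\alpha=Eg,\qquad c=E(1/g)\le\sigma. \tag{7}
$$
Let $g^*$ be an independent copy of $g$. Since $gg^*\le1$ and $h_m'=\sqrt m\,h_{m-1}$,
$$
\alpha c-1=\frac12E\frac{(g-g^*)^2}{gg^*}\ \ge\ \operatorname{Var}(g)\ \ge\ \operatorname{Var}\{\mu'(Z)\}=\sum_{m\ge2}ma_m^2. \tag{8}
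$$
Conditioning on $Z$ also gives
$$
1-\frac{c^2}{\sigma^2}=\operatorname{Var}\Big(G-\frac{c}{\sigma^2}X\Big)\ \ge\ \operatorname{Var}\Big\{\mu(Z)-\frac{c}{\sigma^2}Z\Big\}\ \ge\ \sum_{m\ge2}a_m^2. \tag{9}
$$
Combining these,
$$
\alpha^2\sigma^2=\frac{(\alpha c)^2}{c^2/\sigma^2}\ \ge\ \frac{(1+\sum_{m\ge2}ma_m^2)^2}{1-\sum_{m\ge2}a_m^2}\ \ge\ 1+\sum_{m\ge2}(2m+1)a_m^2.
$$
This proves (5). Optimality follows from the next lemma.

**Lemma A.1.** *Fix $m\ge2$. Let $V$ be bounded, with cumulants $\kappa_l=0$ for $3\le l\le m$ and $\kappa_{m+1}\ne0$. For $U=\gamma V$ and $\gamma\downarrow0$, eventually $a_m\ne0$, and*
$$
\sum_{l\ge2,\ l\ne m}a_l^2=o(a_m^2),\qquad \alpha^2\sigma^2-1=\{2m+1+o(1)\}\,a_m^2.
$$

*Proof.* Shifting $U$ changes neither $\mu$ nor $\sigma$. We may therefore assume $EV=0$ and, after rescaling, $|V|\le1$. For $|\gamma|\le1$ we have $F(t)=E\Phi(t-\gamma V)$ and $|T(t)-t|\le1$.

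By induction, each partial derivative of $T$ in $(t,\gamma)$ is a polynomial in $T$ and in ratios $\partial F/\phi(T)$, where $\partial F$ is a partial derivative of positive order. Each such ratio is bounded by $C\exp(C|t|)$, uniformly in $|\gamma|\le1$. A bound of this form therefore holds for each derivative of $T$. It also holds for $1/T'=\phi(T)/F'$.

The first $m$ moments of $V$ equal those of a normal variable, and the next moment exceeds the normal one by $\kappa_{m+1}$. Replacing $V$ by that normal variable turns $F(t)$ into $\Phi(t/\sigma)$. Expanding in $\gamma$ at fixed $t$ gives
$$
F(t)-\Phi(t/\sigma)=\delta\,h_m(t)\phi(t)+O(\gamma^{m+2}),\qquad \delta=-\frac{\sqrt{m!}}{(m+1)!}\,\kappa_{m+1}\gamma^{m+1}.
$$
This identifies the Taylor coefficients of $T(t)-t/\sigma$ in $\gamma$ through order $m+1$. By the derivative bounds,
$$
T(t)=t/\sigma+\delta h_m(t)+\Delta(t),\qquad |\Delta(t)|+|\Delta'(t)|\le C\gamma^{m+2}\exp(C|t|).
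$$
Consequently,
$$
(G-X/\sigma)/\delta\to h_m(Z),\qquad (g-1/\sigma)/\delta\to\sqrt m\,h_{m-1}(Z).
$$
Both left sides, and $1/g$, are dominated by a variable of the form $C\exp(C|Z|)$.

Conditioning the first limit on $Z$ gives $a_m\sim\delta$ and $\sum_{l\ge2,\,l\ne m}a_l^2=o(\delta^2)$. The identity in (8) and dominated convergence give $\alpha c-1\sim m\delta^2$. Also,
$$
1-c^2/\sigma^2\le E(G-X/\sigma)^2\sim\delta^2.
$$
Hence $\alpha^2\sigma^2-1\le\{2m+1+o(1)\}\delta^2$, and (5) gives the matching lower bound. ∎

Such a $V$ exists for every $m$. The Gauss–Hermite rule with $m+2$ nodes has positive weights and matches the normal moments of orders $0,\dots,m+1$. Its Vandermonde matrix is invertible, so a small change of weights alters the last of these moments and preserves the others. ∎

## A2. Proofs of Theorem 2.2 and Corollary 2.3

*Statement 1.* Let $E_t$ denote expectation when $z_j$ and $z_k$ have correlation $t$. The score correlation is then $H(t)=\sum_{m\ge1}a_{j,m}a_{k,m}t^m$. With $g_j=T_j'(x_j)$, Mehler's formula gives
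$$
H'(t)=E_t\{\mu_j'(z_j)\mu_k'(z_k)\}=E_t(g_jg_k)\le1.
$$
By Jensen's inequality and (7), $E\log g_j\ge-\log E(1/g_j)\ge-\log\sigma_j$. A second application gives
$$
H'(t)\ge\exp(E\log g_j+E\log g_k)\ge1/(\sigma_j\sigma_k).
$$
Integrating from $0$ to $R_{jk}$ proves the statement.

*Statement 2.* By the Schur product theorem, $(\Lambda_mI-R^{\circ m})\circ R\succeq0$, so $\Lambda_{m+1}\le\Lambda_m$. Put $d_j=\sigma_j^2-1$. Nonnegativity of the first term in (3), together with (5), gives
$$
\nu_j\le\alpha_j^{-2}-1\le d_j-5\nu_j. \tag{10}
$$
In particular $\nu_j\le d_j/6$. From (3) and (10),
$$
\tilde D\preceq\operatorname{Diag}\{\alpha_j^{-2}-1+(\Lambda_2-1)\nu_j\}\preceq\operatorname{Diag}\{d_j+(\Lambda_2-6)\nu_j\}\preceq\max(1,\Lambda_2/6)\,D.
$$

*Statement 3.* Give every $u_j$ the law of $\gamma V$ in Lemma A.1. Let $v$ be a unit eigenvector of $R^{\circ m}$ with eigenvalue $\Lambda_m$. Since $0\le v^\top R^{\circ l}v\le p$, formula (3) and the lemma give
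$$
\alpha^2v^\top(D-\tilde D)v=\alpha^2\sigma^2-1-\sum_{l\ge2}a_l^2\,(v^\top R^{\circ l}v-1)=\{2m+2-\Lambda_m+o(1)\}\,a_m^2. \tag{11}
$$
A Bernoulli$(e)$ variable has $\kappa_3=e(1-e)(1-2e)\ne0$. Taking $m=2$ makes (11) negative for small $\gamma$ when $\Lambda_2>6$.

*Statement 4.* Symmetry makes $\mu_j$ odd, so only odd $m\ge3$ occur in (3) and (5). The proof of statement 2 then applies with $\Lambda_3$, and with 7 in place of 5 in (10). The three-point variable on $\{0,\pm1\}$ has $\kappa_3=0$ and $\kappa_4=e(1-3e)\ne0$, so (11) applies with $m=3$.

*Corollary 2.3.* Apply statement 2 to $R_{MM}$, and use in (4) that inversion reverses the positive semi-definite order. Conversely, if $\tilde D\preceq D$ fails, some vector $\rho$ satisfies $\rho^\top(R+\tilde D)^{-1}\rho<\rho^\top(R+D)^{-1}\rho$. Take $\beta=R^{-1}\rho$. ∎

## A3. Proof of Theorem 2.4

We use the linear expansion of Ruymgaart et al. [21], specialised to normal scores. Take an i.i.d. bivariate sample with continuous marginals and population scores $(G_1,G_2)$. Up to $o_P(n^{-1/2})$, its GR correlation equals the sample mean of
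$$
G_1G_2-W_1(G_1)-W_2(G_2), \tag{12}
$$
where $W_1'(t)=E(G_2\mid G_1=t)$ and $EW_1(G_1)=0$, and $W_2$ is defined symmetrically. The normalisation in the GR correlation is negligible, because the sample scores have mean square $1+O(n^{-1}\log n)$.

When $\theta=0$, the response is independent of the predictors and the corrections in (12) vanish. Thus $\sqrt n\,\hat r_j$ is asymptotically linear with summand $T_0(y)T_j(x_j)$. The corresponding Pearson summand is $(y-Ey)(x_j-Ex_j)/(\sigma_0\sigma_j)$.

The density $f_0$ of $\varepsilon$ has score $\ell(t)=-f_0'(t)/f_0(t)=E(z_0\mid\varepsilon=t)$, so its Fisher information is at most one. The model for $(y,z,u)$ is therefore locally asymptotically normal at $\beta=0$, with score $z\,\ell(y)$. By Le Cam's third lemma [22, Chapters 6–7], taking $\beta=\theta/\sqrt n$ preserves each limiting covariance and shifts each mean by the covariance of the summand with $\theta^\top z\,\ell(y)$. We have
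$$
E\{T_0(\varepsilon)\ell(\varepsilon)\}=\alpha_0,\qquad E\{\varepsilon\ell(\varepsilon)\}=1.
$$
The shifts are therefore $\alpha_0\alpha_j(R\theta)_j$ and $(R\theta)_j/(\sigma_0\sigma_j)$, which proves statement 1.

Statement 2 follows from $\alpha_0^{-2}\le\sigma_0^2$ and Theorem 2.2, taking $u_0=0$ for necessity.

For statement 3, put $\zeta=\sqrt n\,\hat r$ and $v=\sqrt n\,\hat\beta$. Comparing (2) with its value at zero gives $v^\top\hat R_{xx}v\le2v^\top\zeta$, so $v=O_P(1)$. Optimality in coordinate $j$ shows that $v_j\ne0$ exactly when
$$
\Big|\zeta_j-\sum_{l\ne j}(\hat R_{xx})_{jl}v_l\Big|\;\big|\sqrt n\,\tilde\beta_j\big|>\lambda/2.
$$
Since $\hat R_{xx}\to I$ in probability, the left side is $\zeta_j^2+o_P(1)$. The limiting selection probability is thus $P\{|N(\alpha_0\alpha_j\theta_j,1)|>\sqrt{\lambda/2}\}$. For ALasso the mean is instead $\theta_j/(\sigma_0\sigma_j)$, which is no larger in absolute value by (5). Both means vanish when $\theta_j=0$. ∎

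## A4. Proof of Theorem 2.5

Put $\xi=T(y)-\alpha z^\top\beta$, and let $w$ be column $k$ of $\Omega$. Mehler's formula gives
$$
E(\xi\mid z_j)=\sum_{m\ge2}a_m\rho_j^mh_m(z_j).
$$
Hence $E(z\xi)=0$ and $E\xi^2=1-\alpha^2$. By (12), $\hat r-\alpha\hat R_{xx}\beta=O_P(n^{-1/2})$. Since $\beta_k=0$,
$$
\tilde\beta_k=w^\top(\hat r-\alpha\hat R_{xx}\beta)+o_P(n^{-1/2}).
$$

Apply (12) to each correlation on the right. This is valid on the diagonal too, where (12) equals one. The variable $w^\top z$ has variance $\Omega_{kk}$ and is independent of $(y,(z_l)_{l\ne k})$. The corrections for ranking the second factor, which is $y$ or an active $z_l$, therefore sum to zero. The remaining summand is
$$
(w^\top z)\xi-\sum_jw_jL_j(z_j),\qquad L_j=\sum_{m\ge2}\frac{a_m\rho_j^m}{\sqrt{m+1}}\,h_{m+1}.
$$

The first term has variance $\Omega_{kk}(1-\alpha^2)$. The second has variance
$$
\sum_{m\ge2}\frac{a_m^2}{m+1}\sum_{j,l}w_jw_l\,\rho_j^m\rho_l^mR_{jl}^{m+1}.
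$$
As $\xi$ does not involve $z_k$, Gaussian integration by parts gives
$$
E\{(w^\top z)\,\xi L_j(z_j)\}=1_{\{j=k\}}E\{\xi L_k'(z_k)\}=1_{\{j=k\}}\sum_{m\ge2}a_m^2\rho_k^{2m}.
$$
Combining these terms, with $w_k=\Omega_{kk}$, proves statement 1.

Since $\operatorname{Var}(\varepsilon)=\sigma^2-1$, the comparison in statement 2 is equivalent to
$$
\sum_{m\ge2}K_ma_m^2\le\alpha^2\sigma^2-1. \tag{13}
$$
Sufficiency follows from (5).

Let $\chi$ be the condition number of $R$. Using $|\rho_j|\le1$, $\Lambda_{m+1}\le\Lambda_1$ and $\|w\|^2\le\Omega_{kk}/\lambda_{\min}(R)$, we obtain
$$
-2\le K_m\le\chi/(m+1).
$$
The $K_m$ are thus bounded. If some $K_m>2m+1$, Lemma A.1 then supplies an error law that violates (13), which proves necessity. Finally, $\chi\le15$ gives $K_m\le5\le2m+1$ for all $m\ge2$. ∎

## A5. Proof of Theorem 3.1

Let $U$ have the given law, with $d=\operatorname{Var}(U)$ and $e=P(U\ne0)<1/2$. We first show that $\nu>0$. Otherwise $\mu'\equiv\alpha$, so the bounded function $\psi=T'-\alpha$ satisfies $E\psi(t+U)=0$ for every $t$. This gives $(1-e)\|\psi\|_\infty\le e\|\psi\|_\infty$, and hence $\psi=0$. Then $X$ is normal, and so is $U$, by characteristic functions. This is impossible because $U$ has an atom and positive variance.

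Let $\zeta\sim N(0,R_\eta)$, with $R_\eta$ as in (6). Let $z$ consist of three groups, each repeating one coordinate of $\zeta$ exactly $k$ times, so that $p=3k$. Put
$$
y=(\zeta_3-r\zeta_1-r\zeta_2)/\sqrt\eta.
$$
Then $\operatorname{Var}(y)=1$ and $\operatorname{Cov}(\zeta,y)=(0,0,\sqrt\eta)^\top$. Formulas (3) and (4) remain valid for this singular design. Both matrices in (4) are invertible, since $d>0$ and $E\operatorname{Var}(s_j\mid z_j)>0$.

Replace each $\zeta_l$ in the formula for $y$ by the mean of the raw predictors in its group. The result is $y$ plus an independent error of variance at most $2d/(k\eta)$. Hence
$$
\tau_{\rm LS}\ge\{1+2d/(k\eta)\}^{-1}.
$$

For any $b\in\mathbb R^p$, let $t\in\mathbb R^3$ contain its three group sums. Then $\operatorname{Cov}(y,b^\top s)=\sqrt\eta\,t_3$. For $m\ge2$, the smallest eigenvalue of $R_\eta^{\circ m}$ is $1-\sqrt2\,r^m>1/4$. By (3),
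$$
\operatorname{Var}(b^\top s)\ge\sum_{m\ge2}\frac{a_m^2}{\alpha^2}\,t^\top R_\eta^{\circ m}t\ge\frac{\nu t_3^2}{4}.
$$
Since $\tau_{\rm GR}$ is the largest squared correlation between $y$ and $b^\top s$, we obtain $\tau_{\rm GR}\le4\eta/\nu$.

Taking $\eta=k^{-1/2}$ gives the first claim, and taking $\eta=1/k$ gives the second. Finally, for each $k$, the quantities in (4) are continuous in $R$ and $\operatorname{Var}(\varepsilon)$. Mixing $R$ with a sufficiently small multiple of $I$, and adding a sufficiently small normal error, gives models that satisfy C1–C2 and have the same properties. ∎
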